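# Worst-Case Complexity of the Inertial Moving Point Projection Method: A Gap between Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract** Ungchittrakool, Plubtieng, Tansee and Thammasiri proved weak convergence of an inertial forward-backward algorithm with moving point projection for inertial parameters $0\le\theta_n\le\theta<1$, and reported that inertia speeds it up in $\mathbb R^2$ and $\mathbb R^3$. We study how large this speed-up can be, measured by the worst-case number of iterations needed to reach residual $\varepsilon$. Under their restriction, every deterministic choice of parameters needs $\Omega(\varepsilon^{-2})$ iterations already in the plane, as without inertia.

This changes at $\theta=1$. For the method with unit step size and no Mann averaging, every constant inertia $\theta\ge1$ makes the residuals of every solvable planar problem summable, and the complexity drops to $\Theta(\varepsilon^{-1})$. In dimension three and higher it remains $\Theta(\varepsilon^{-2})$ for every constant $\theta\ge0$. We also show that no deterministic adaptive choice of the parameters with $0\le\theta_n\le1$ improves these two orders by more than logarithmic factors.

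**MSC:** 47H05, 47H09, 47J25, 90C60

**Keywords:** Moving point projection; inclusion problem; inertial method; lower bound; iteration complexity

## 1. Introduction

We write $[t]_+=\max\{t,0\}$, denote the identity by $I$ and the metric projection onto $C$ by $P_C$, and identify $\mathbb R^2$ with $\mathbb C$.

Let $H$ be a real Hilbert space, $V:H\to2^H$ a maximally monotone operator and $U:H\to H$ an inverse strongly monotone operator. Consider the problem

$$\text{find } z^*\in S:=(U+V)^{-1}(0),\tag{1.1}$$

where $S\ne\emptyset$. After multiplying both operators by a constant, we may assume that $U$ is $1$-inverse strongly monotone:

$$\langle Ux-Uy,x-y\rangle\ge\|Ux-Uy\|^2,\qquad x,y\in H.$$

Put $T_r=(I+rV)^{-1}(I-rU)$. The *residual* of $y$ is $\|y-T_1y\|$. It equals $\|Uy\|$ when $V=0$.

The forward-backward method of Lions and Mercier [2] and Passty [3] is

$$x_{n+1}=T_{r_n}x_n.\tag{1.2}$$

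With a fixed step size in $(0,2)$, it reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. For the proximal point method this bound goes back to Brézis and Lions [4]. Gu and Yang [5] found the exact worst case of that method and showed that a planar rotation attains it.

Following Alvarez and Attouch [6], Lorenz and Pock [7] studied the inertial version

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=T_{r_n}y_n.\tag{1.3}$$

Several known obstructions to inertial acceleration live in one or two dimensions. Poon and Liang [8] identified spiralling trajectories as one of them. The stationary heavy-ball method fails to accelerate on smooth strongly convex functions in the plane [9], and even on the line [10].

In 2026, Ungchittrakool, Plubtieng, Tansee and Thammasiri [1] introduced the I-FB-MPP Algorithm:

$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=\alpha_nx_n+(1-\alpha_n)T_{r_n}y_n,\\
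C_{n+1}=\{z\in H\mid \|z_n-z\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_n-z\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_n,
\end{cases}\tag{1.4}$$

where $\alpha_n\in[0,1]$ and $r_n\in(0,2)$. Expanding $\|y_n-z\|^2$ gives the form printed in [1]. As in the method of Solodov and Svaiter [11], the current iterate is projected onto a half-space containing $S$. The authors of [1] proved weak convergence for $0\le\theta_n\le\theta<1$, under standard conditions on $\alpha_n$ and $r_n$. They observed a speed-up in $\mathbb R^2$ and $\mathbb R^3$, but proved no rate.

Because (1.4) projects $x_n$ rather than $y_n$, it is Fejér monotone for any amount of inertia. We ask how much inertia can gain, inside and outside the range allowed in [1].

An *instance* consists of $U,V,x_0,x_1$ with $\operatorname{dist}(x_1,S)\le1$ and $\|x_1-x_0\|\le1$. A *rule* is a deterministic procedure that chooses $(\theta_n,\alpha_n,r_n)$ from $\varepsilon,V,x_0,x_1$ and $Uy_1,\dots,Uy_{n-1}$. The adaptive choice in the experiments of [1] is a rule. For a given rule, let $N_d(\varepsilon)$ be the supremum, over instances in $\mathbb R^d$, of the first $n$ for which $y_n$ has residual at most $\varepsilon$.

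For $\alpha_n=0$, $r_n=1$ and $\theta_n=\theta$, we prove that $N_d(\varepsilon)$ has exactly the following order.

| | $0\le\theta<1$ | $\theta=1$ | $\theta>1$ |
|---|---|---|---|
| $d=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\log^2(1/\varepsilon)$ |
| $d=2$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $d\ge3$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

*Table 1. Worst-case complexity for constant inertia.*

The first column is a lower bound for every rule with $0\le\theta_n\le\theta<1$. The second is a lower bound, up to logarithmic factors, for every rule with $0\le\theta_n\le1$. The planar upper bound holds for all nonlinear problems, so three dimensions are necessary to defeat the method when $\theta\ge1$.

These bounds do not follow from general complexity theory. Halpern's iteration needs only $O(\varepsilon^{-1})$ steps in any dimension [12]. The matching lower bound [13] uses a dimension that grows with $1/\varepsilon$, and in fixed dimension cutting-plane methods need only $O(\log(1/\varepsilon))$ evaluations [14].

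We borrow the rotation example from [5] and the idea of a resisting oracle from [15]. Lemma 3.8 is a quantitative relative of the rigidity of expansive motions inside a convex polygon with fixed side lengths [16]. Example 4.1 is modelled on the zigzag of steepest descent [17]. On the line, (1.4) behaves like the restart scheme of [18].

## 2. Preliminaries

**Lemma 2.1** ([1, Lemma 2.7 and Remark 2.9]). *For $0<r<2$, the mapping $T_r$ is nonexpansive and its fixed point set is $S$.*

For a run of (1.4), put

$$\Delta_n=x_{n+1}-x_n,\qquad s_n=\|\Delta_n\|,\qquad v_n=\tfrac12(y_n-T_{r_n}y_n),\qquad p_n=y_n-v_n.$$

Let $e_n=-v_n/\|v_n\|$, with $e_n=0$ if $v_n=0$.

**Lemma 2.2.** *Let $\theta_n\ge0$ and $n\ge1$.*

*(1) We have $\Delta_n=s_ne_n$ and $s_n\le[\,\|v_n\|+\theta_n\langle\Delta_{n-1},e_n\rangle]_+$, with equality if $\alpha_n=0$.*

*(2) For $z\in S$, we have $s_n^2\le\|x_n-z\|^2-\|x_{n+1}-z\|^2$.*

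*(3) If $\alpha_n=0$, then*

$$\|v_n\|\le s_n-\theta_n\langle\Delta_{n-1},e_n\rangle\le s_n+\theta_ns_{n-1}.\tag{2.1}$$

*(4) If $V=0$, then $\Delta_n=-\lambda_nUy_n$ with $\lambda_n\ge0$, and*

$$s_n\le\|Uy_n\|+\theta_n\langle\Delta_{n-1},e_n\rangle\quad\text{whenever }s_n>0.\tag{2.2}$$

*Proof.* If $\alpha_n=1$ or $v_n=0$, then $C_{n+1}=H$. Otherwise, the identity for the squared norm of a convex combination gives

$$C_{n+1}=\{z\mid 4\langle v_n,z-p_n\rangle\le\alpha_n\|x_n-T_{r_n}y_n\|^2\}.$$

Since $\langle-e_n,x_n-p_n\rangle=\|v_n\|+\theta_n\langle\Delta_{n-1},e_n\rangle$, part (1) follows. For $z\in S$,

$$4\langle v_n,z-p_n\rangle=\|T_{r_n}y_n-z\|^2-\|y_n-z\|^2\le0.\tag{2.3}$$

Thus $S\subseteq C_{n+1}$, which gives (2). Parts (3) and (4) follow from (1), because $v_n=r_nUy_n/2$ when $V=0$. ∎

**Lemma 2.3.** *Suppose that $\alpha_n=0$ and $r_n=r$ for all $n$, and that $0\in S$. Put*

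$$h_n=-\langle e_n,p_n\rangle,\qquad D_n=\|x_n\|^2-\|x_{n+1}\|^2.$$

*(1) We have $\langle v_n-v_m,p_n-p_m\rangle\ge0$. In particular, if $v_n,v_m\ne0$, then*

$$\langle e_n,p_m-p_n\rangle\ge0\quad\text{or}\quad\langle e_m,p_n-p_m\rangle\ge0.\tag{2.4}$$

*(2) If $s_n>0$, then $p_n-x_{n+1}$ is orthogonal to $e_n$ and has norm at most $\theta_ns_{n-1}$. Hence $\langle e_n,x_{n+1}\rangle=-h_n$.*

*(3) We have $h_n\ge0$ and $D_n=s_n^2+2s_nh_n$.*

*Proof.* The inner product in (1) equals $\frac14(\|y_n-y_m\|^2-\|T_ry_n-T_ry_m\|^2)$. If $s_n>0$, Lemma 2.2 (1) gives

$$p_n-x_{n+1}=\theta_n(\Delta_{n-1}-\langle\Delta_{n-1},e_n\rangle e_n),$$

which proves (2). For (3), use (2.3) with $z=0$ and expand $\|x_{n+1}-s_ne_n\|^2$. ∎

## 3. Main results

We first prove the lower bounds for arbitrary rules, then the planar upper bound, and finally Table 1.

**Theorem 3.1.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

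*(1) Every rule with $0\le\theta_n\le\theta<1$ satisfies*

$$N_1(\varepsilon)\ge\frac{c_0(1-\theta)}{\varepsilon},\qquad N_d(\varepsilon)\ge\frac{c_0(1-\theta)^2}{\varepsilon^2}\quad(d\ge2).$$

*(2) Every rule with $0\le\theta_n\le1$ satisfies*

$$N_1(\varepsilon)\ge\frac{c_0}{\sqrt\varepsilon},\qquad N_2(\varepsilon)\ge\frac{c_0}{\varepsilon\log(1/\varepsilon)},\qquad N_d(\varepsilon)\ge\frac{c_0}{\varepsilon^2\log^2(1/\varepsilon)}\quad(d\ge3).$$

*The instances may be taken with $V=0$ and $x_0=x_1$.*

The proof uses three lemmas. In them $V=0$, $\theta_n\in[0,1]$, and $\omega=4\varepsilon$ is small. We treat two cases together:

$$q=1,\ X=\mathbb R,\ u=\omega;\qquad\quad q=2,\ X=\mathbb C,\ u=2\omega^2-i\omega\sqrt{1-4\omega^2}.\tag{3.1}$$

In both, $|u|=\omega$ and $\operatorname{Re}u\ge2\omega^2$. The space is $X\times\mathbb R$, and we write $x_n=(a_n,w_n)$ and $y_n=(\tilde a_n,\tilde w_n)$. We start from $x_0=x_1=(1,0)$. The first lemma also applies on $X$ alone, with the last coordinate omitted.

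**Lemma 3.2.** *Suppose that $U0=0$ and that the first component of $U(a,w)$ is $ua$. Then $|\tilde a_n|\le2$ for all $n$. Suppose further that $\sigma\ge2\omega$, that $1\le n\le1/(16\sigma^q)$, and that $s_j\le\sigma$ for $j<n$.*

*(1) If $q=1$, then $\tilde a_n\ge1/2$.*

*(2) If $q=2$, then $|\tilde a_n|\ge1/2$, and $|\langle a_j,a_{j+1}-a_j\rangle|\le3\sigma^2$ for $j<n$.*

*Proof.* Lemma 2.2 (2) gives $\|x_n\|\le1$ and $s_n\le1$, so $\|y_n\|\le2$. For $q=1$, use $|\tilde a_n-1|\le n\sigma$.

For $q=2$, we have $a_{j+1}-a_j=-\lambda_ju\tilde a_j$ and $\operatorname{Re}u=2\omega|u|$. Therefore

$$|\langle a_j,a_{j+1}-a_j\rangle|\le s_j\big(2\omega|\tilde a_j|+|\tilde a_j-a_j|\big)\le3\sigma^2.$$

Thus $|a_n|^2\ge1-6n\sigma^2\ge5/8$. Finally, $|\tilde a_n-a_n|\le\sigma\le1/4$. ∎

**Lemma 3.3.** *Let $\xi:X\to\mathbb R$ be $\omega$-Lipschitz with $\xi(0)=0$, and define*

$$U(a,w)=\Big(ua,\ P_{[-\omega,\omega]}\big(\tfrac12(w-\xi(a))\big)\Big).\tag{3.2}$$

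*Then $U0=0$, and for $x=(a,w)$ and $x'=(a',w')$,*

$$\langle Ux-Ux',x-x'\rangle\ge\|Ux-Ux'\|^2+\tfrac34\omega^2|a-a'|^2.\tag{3.3}$$

*Proof.* Let $\zeta$ be the last component of $Ux-Ux'$, and let $g=\xi(a)-\xi(a')$. Firm nonexpansiveness of the projection gives $\zeta(w-w'-g)\ge2\zeta^2$. Hence

$$\zeta(w-w')-\zeta^2\ge\zeta^2+\zeta g\ge-\tfrac14g^2\ge-\tfrac14\omega^2|a-a'|^2.$$

The first component contributes $(\operatorname{Re}u-\omega^2)|a-a'|^2\ge\omega^2|a-a'|^2$. ∎

The operator (3.2) pushes points towards the graph of $\xi$. Long steps can build up only along a nearly straight path that follows this graph very closely. Small bumps in the graph prevent that.

**Lemma 3.4.** *Put $K=\lceil10\log(1/\omega)\rceil$, $\sigma=10^7K\omega$ and $N=\lfloor1/(16\sigma^q)\rfloor$. If $\omega$ is sufficiently small, then for every rule with $\theta_n\in[0,1]$ there is an operator (3.2) for which $s_n\le\sigma$ for all $n\le N$.*

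*Proof.* We construct $\xi$ during the first $N$ iterations, starting from $\xi=0$. Call $n$ *fresh* if $\tilde a_n$ is at distance at least $2\omega^2$ from $0,\tilde a_1,\dots,\tilde a_{n-1}$. At a fresh index, before evaluating $Uy_n$, add to $\xi$ one of the functions

$$a\mapsto\pm\omega\,[\omega^2-|a-\tilde a_n|]_+,$$

with the sign chosen so that

$$|\tilde w_n-\xi(\tilde a_n)|\ge\omega^3.\tag{3.4}$$

These bumps are nonzero on disjoint sets, and each vanishes at $0$ and at all earlier points $\tilde a_j$. The final $\xi$ is therefore $\omega$-Lipschitz, satisfies $|\xi|\le\omega^3$ and $\xi(0)=0$, and reproduces all the answers. So we have a run of the rule on one fixed operator (3.2), and $\|Uy_n\|\le3\omega$.

Suppose that $m\le N$ is the first index with $s_m>\sigma$. By (2.2), $s_n\le s_{n-1}+3\omega$. Hence $m>2K+1$, and $s_n\ge0.9\sigma$ for $m-2K\le n\le m$. For $m-2K<n\le m$, (2.2) also gives

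$$\theta_n\langle e_{n-1},e_n\rangle\ge\frac{s_n-3\omega}{s_{n-1}}\ge\frac{\sigma-6K\omega}{\sigma}=1-6\cdot10^{-7}.$$

For these $n$ it follows that

$$\theta_n\ge0.9,\qquad\|e_n-e_{n-1}\|\le1/500.\tag{3.5}$$

Put $k=m-K$. We obtain a contradiction by showing both that $k$ is not fresh and that it is.

*The index $k$ is not fresh.* First, $|w_n|\le3\sigma$ for $n\le m$. Indeed, if $n<m$ and $|w_n|>2\sigma$, then $\tilde w_n-\xi(\tilde a_n)$ has the sign of $w_n$, so $|w_{n+1}|\le|w_n|$. If $|w_n|\le2\sigma$, use $s_n\le\sigma$.

Now let $m-2K\le n<m$. If the last component of $Uy_n$ had modulus $\omega$, that of $e_n$ would have modulus at least $1/3$. By (3.5), there would be $30$ consecutive directions in this range whose last components have the same sign and modulus at least $1/4$. These steps would change $w$ by at least $30\cdot0.9\sigma/4>6\sigma$, which is impossible.

So the projection in (3.2) is inactive at these indices. Since $\lambda_n\ge0.9\sigma/(3\omega)\ge200$,

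$$|\tilde w_n-\xi(\tilde a_n)|=\frac{2|w_{n+1}-w_n|}{\lambda_n}\le\frac{|w_n|+|w_{n+1}|}{100}.\tag{3.6}$$

Let $W_j=\max_{|n-k|\le j}|w_n|$. The identity $(1+\theta_n)w_n=\theta_nw_{n-1}+\tilde w_n$ and (3.6) give $W_j\le\omega^3+\frac23W_{j+1}$ for $j<K$. Therefore

$$W_1\le3\omega^3+3\sigma(2/3)^{K-1}\le4\omega^3.\tag{3.7}$$

By (3.6) and (3.7), inequality (3.4) fails at $n=k$.

*The index $k$ is fresh.* Lemma 3.2 gives $|\tilde a_n|\ge1/2$ for $n\le k$. Fix $j<k$ and put $L=\sum_{n=j}^{k-1}|a_{n+1}-a_n|$.

Suppose first that $q=1$ or $L\le1/4$. Then $\langle\tilde a_n,\tilde a_{k-1}\rangle>0$ for $j\le n<k$: in the first case both numbers are positive, and in the second their distance is at most $L+2\sigma<1/2$. So each displacement $a_{n+1}-a_n=-\lambda_nu\tilde a_n$ has nonnegative inner product with the unit vector $e$ along $a_k-a_{k-1}$. By (3.7), $|a_k-a_{k-1}|\ge0.8\sigma$. Thus

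$$\langle\tilde a_k-\tilde a_j,e\rangle\ge(1+\theta_k)|a_k-a_{k-1}|-\sigma\ge\sigma/2>2\omega^2.$$

Suppose next that $q=2$ and $L>1/4$. When $s_n>0$, (2.2) and (3.3) give

$$\langle Uy_n,x_{n+1}\rangle\ge\langle Uy_n,y_n\rangle-\|Uy_n\|^2\ge\tfrac34\omega^2|\tilde a_n|^2.$$

Consequently, for $n<k$,

$$\|x_n\|^2-\|x_{n+1}\|^2\ge2\lambda_n\langle Uy_n,x_{n+1}\rangle\ge\tfrac34\omega|a_{n+1}-a_n|.$$

Summing gives $\|x_j\|^2-\|x_k\|^2\ge3\omega/16$. Lemma 3.2 (2) and $|w_n|\le3\sigma$ show that $|\tilde a_n|^2=\|x_n\|^2+O(\sigma^2)$ for $n\le k$. Since $\sigma^2=o(\omega)$, we obtain $|\tilde a_j|-|\tilde a_k|\ge\omega/40>2\omega^2$.

Thus $k$ is fresh, a contradiction. ∎

**The proof of Theorem 3.1.** A hard instance extends to higher dimensions by letting $U$ ignore the extra coordinates and have zero components in them.

For (1), take $Ua=ua$ on $X$. By (2.2), $s_n\le2\omega+\theta s_{n-1}$, so $s_n\le\sigma:=2\omega/(1-\theta)$. Lemma 3.2 gives $\|Uy_n\|\ge\omega/2>\varepsilon$ for $n\le1/(16\sigma^q)$.

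For (2) with $d=1$, take $Ua=\omega a$. Then $s_n\le2\omega n$, so $|y_n-1|\le2\omega n^2$. The residual exceeds $\varepsilon$ as long as $n^2\le1/(4\omega)$.

For (2) with $d=q+1\in\{2,3\}$, Lemmas 3.4 and 3.2 give $\|Uy_n\|>\varepsilon$ for all $n\le1/(16\sigma^q)$, where $\sigma=O(\varepsilon\log(1/\varepsilon))$. ∎

The next theorem shows that the three-dimensional construction has no planar counterpart.

**Theorem 3.5.** *Let $H=\mathbb R^2$, $\alpha_n=0$, $r_n=r\in(0,2)$ and $0\le\theta_n\le\bar\theta$. Put $R=\max\{\operatorname{dist}(x_1,S),\|x_1-x_0\|\}$. There is a constant $M(\bar\theta)$, depending only on $\bar\theta$, such that for every $N$,*

$$\sum_{n=1}^N\|y_n-T_ry_n\|\le M(\bar\theta)R+2R\Big(\sum_{n=1}^N[1-\theta_n]_+^2\Big)^{1/2}.\tag{3.8}$$

*In particular, the residuals are summable for every constant inertia $\theta\ge1$, and for $\theta_n=(n-1)/(n+2)$.*

The idea is that, for $\theta_n\ge1$, the step length accumulates the residuals until the path turns sharply. A long path that makes little progress must wind around a solution. One such winding forces the operator to be nearly a rotation just inside it, and this excludes most later sharp turns.

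We divide the proof into six lemmas. Move the solution nearest to $x_1$ to the origin. We use only that $T_r$ is nonexpansive and fixes $0$, so we may rescale, rotate and reflect the plane.

Fix a small $c>0$ depending on $\bar\theta$, and then a much smaller $\delta>0$. Constants in $O(\cdot)$ depend only on $\bar\theta$. Constants denoted by $M,M_0,M_1,M_2$ may also depend on $c$, but not on $\delta$, and $M$ may change from line to line.

A *block* is a finite interval $B$ of integers $n\ge2$ such that

$$1-\delta\le|x_{n+1}|^2\le|x_{n-1}|^2\le1\qquad(n\in B).$$

Put $\hat D_n=D_{n-1}+D_n$ and $\tau_n=ix_n/|x_n|$. Then $\sum_B\hat D_n\le2\delta$. Lemma 2.3 gives

$$|y_n|^2=|x_n|^2-2\theta_ns_{n-1}h_{n-1}+\theta_n^2s_{n-1}^2,\qquad |p_n|^2=|y_n|^2-|v_n|^2-2|v_n|h_n.$$

Together with (2.1), this yields, for $n\in B$,

$$s_{n-1},\ s_n,\ |v_n|,\ |p_n-x_n|=O(\hat D_n^{1/2}),\qquad |p_n|^2=|x_n|^2-2|v_n|h_n+O(\hat D_n).\tag{3.9}$$

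Call $n$ *flat* if $h_n\le c$, *steep* if $h_n>c$, and *moving* if $s_n>0$. The *length* of a set of indices is the sum of their $s_n$. By Lemma 2.3, the steep indices of $B$ have total length at most $\delta/(2c)$, and a moving flat index satisfies

$$e_n=\pm\tau_{n+1}+O(h_n).\tag{3.10}$$

The sign in (3.10) is its *orientation*.

**Lemma 3.6.** *After a final segment of length $O(1)$ is deleted from $B$, all remaining moving flat indices have the same orientation.*

*Proof.* Let $n<m$ be moving flat indices such that every moving flat index in $(n,m]$ has orientation opposite to that of $n$. Let $\ell$ be the length of $(n,m]$ and $\ell'$ the length of its steep part. We claim that

$$\ell\le3\ell'+\tfrac14(s_{n-1}+s_{m-1}).\tag{3.11}$$

Assume first that $\ell\le2c$. Every moving flat $j\in(n,m]$ then satisfies $e_j=-e_n+O(c)=e_m+O(c)$. By Lemma 2.3 (2),

$$\begin{aligned}\langle e_n,p_m-p_n\rangle&=\langle e_n,x_{m+1}-x_{n+1}\rangle+\langle e_n+e_m,p_m-x_{m+1}\rangle\\&\le-\tfrac12(\ell-\ell')+\ell'+O(c)s_{m-1}.\end{aligned}$$

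The same bound holds for $\langle e_m,p_n-p_m\rangle$ with $s_{n-1}$ in place of $s_{m-1}$. For small $c$, (2.4) gives (3.11).

For small $\delta$, the right side of (3.11) is at most $c$. Moreover, passing to the next moving flat index increases $\ell$ by at most $\delta/(2c)+\sqrt\delta\le c$. By induction on $m$, the assumption $\ell\le2c$ always holds. This proves the claim.

Group the moving flat indices into maximal consecutive groups of equal orientation, with last members $n_1<\dots<n_k$. There is nothing to prove if there are no groups. Let $L$ be the length of $(n_1,n_k]$. Summing (3.11) gives

$$L\le\frac{3\delta}{2c}+\frac12\sum_js_{n_j-1}\le\frac{3\delta}{2c}+\sqrt\delta+\frac L2.$$

All moving indices after $n_k$ are steep. So the part of $B$ after $n_1$ has length $O(1)$. ∎

Delete this final segment, and reflect the plane so that the remaining orientation is positive. Delete also the first index of $B$, so that the predecessor of any remaining index, if moving and flat, is positively oriented too. Cut what remains into consecutive intervals of length in $[20,21]$, called *laps*, and delete the remainder of length less than $20$. By (2.1), the deleted indices contribute $O(1)$ to $\sum|v_n|$.

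From now on $B$ is the union of the laps. For a lap $J$, put $\eta_J=\sum_{n\in J}\hat D_n\in(0,2\delta]$, and let $R_J$ be the norm of the iterate at which it ends.

**Lemma 3.7.** *There is $M_1\ge1$ with the following property. Let $J$ be a lap, $\eta=\eta_J$, $\gamma\in\mathbb R$ and $M_1\sqrt\eta\le\ell\le1$. Then some moving flat index $k\in J$ satisfies*

$$|\arg p_k-\gamma|\le\ell\pmod{2\pi},\qquad h_k\le\eta/\ell,\qquad|p_k|^2=R_J^2+O(\eta).$$

*Proof.* Along the polygonal path of the iterates, a flat step increases the argument by at least $s_n/2$, and a steep step changes it by at most $2s_n$. The total increase over $J$ therefore exceeds $3\pi$.

So the path crosses the sector $|\arg x-\gamma|\le\ell/2$. The moving steps that meet this sector have total length at least $\ell/2$. Since $\sum_J2s_nh_n\le\eta$, one of them has $h_k\le\eta/\ell\le\sqrt\eta\le c$. The other two assertions follow from (3.9) when $M_1$ is large. ∎

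**Lemma 3.8.** *For every lap $J$, with $\eta=\eta_J$, there is $\Omega>0$ such that:*

*(1) $\Omega=O(|v_n|)$ for all $n\in B$;*

*(2) every flat $n\in B$ satisfies*

$$|v_n|\le2\Omega,\qquad|v_n+i\Omega p_n|=O\big(\Omega(h_n+\eta)\big),\qquad e_n=\tau_n+O(c).$$

*Proof.* Write $v_n=(\rho_n-i\omega_n)p_n$ with $\rho_n,\omega_n$ real. Then $\rho_n=|v_n|h_n/|p_n|^2\ge0$. Expanding Lemma 2.3 (1) and dividing by $|p_n||p_m|$ gives

$$(\omega_m-\omega_n)\sin(\arg p_m-\arg p_n)\le3(\rho_n+\rho_m).\tag{3.12}$$

Apply Lemma 3.7 with $\ell=1/10$ and $\gamma=j\pi/4$, $j=0,\dots,7$. By (3.10), the eight resulting indices have $\omega_k>0$ and $\rho_k=O(\eta)\omega_k$. For cyclically consecutive ones, the sine in (3.12) is at least $1/2$. So each $\omega_k$ is at most $1+O(\eta)$ times the preceding one. Going around the cycle shows that all eight equal $\Omega(1+O(\eta))$ for some $\Omega>0$.

Given $n\in B$, one of the eight indices makes the sine in (3.12) at least $1/2$, and another makes it at most $-1/2$. Hence $|\omega_n-\Omega|=O(\rho_n+\eta\Omega)$, and so

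$$|v_n+i\Omega p_n|=O(|v_n|h_n+\eta\Omega).$$

Since $h_n\le|p_n|=1+O(\sqrt\delta)$, this gives (1). If $h_n\le c$, absorbing the term $O(c)|v_n|$ gives $|v_n|\le2\Omega$, and the rest of (2) follows. ∎

Call a lap *bad* if it contains a steep index, and *good* otherwise.

**Lemma 3.9.** *We have $\sum_{J\text{ bad}}\eta_J^{1/8}\le M$.*

*Proof.* We first show that for every lap $J$ and every steep $m\in B$,

$$t:=R_J^2-|p_m|^2\le M\eta_J.\tag{3.13}$$

Write $\eta=\eta_J$. We may assume $t\ge M_2\eta$ with $M_2$ large. By (3.9), $t=O(\sqrt\delta)$. Rotate the plane so that $p_m$ is real and positive.

Apply Lemma 3.7 with $\ell=\sqrt t/8$ and $\gamma=\pm2\ell$, obtaining indices $k_\pm$ and points $P_\pm=p_{k_\pm}$. These points satisfy $\ell\le\pm\arg P_\pm\le3\ell$ and $t/2\le|P_\pm|^2-p_m^2\le2t$. Therefore $|P_\pm-p_m|=O(\ell)$ and

$$\operatorname{Re}P_\pm-p_m\ge t/5-5\ell^2\ge t/10.$$

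Take $\Omega$ from Lemma 3.8 and put $b_n=v_n+i\Omega p_n$. Multiplication by $i\Omega$ is skew, so Lemma 2.3 (1) also holds with $b$ in place of $v$. Thus

$$\langle b_m,P_\pm-p_m\rangle\le|b_{k_\pm}|\,|P_\pm-p_m|=O(\Omega\eta/\ell)\,O(\ell)=O(\Omega\eta).$$

The segment $[P_-,P_+]$ meets the real axis at a point $Q\ge p_m+t/10$. Taking the corresponding convex combination gives

$$\rho_mp_m(Q-p_m)=\langle b_m,Q-p_m\rangle\le O(\Omega\eta).$$

Hence $\rho_m=O(\Omega\eta/t)$. By Lemma 3.8 (1), $c<h_m=\rho_m|p_m|^2/|v_m|=O(\eta/t)$, which proves (3.13).

Now let $J$ precede a bad lap $J'$, and let $m\in J'$ be steep. By (3.9), $|p_m|^2\le|x_m|^2+O(\eta_{J'})$. So the sum of $\eta$ over the laps strictly between $J$ and $J'$ is at most

$$\eta_J+2(R_J^2-|x_m|^2)\le M(\eta_J+\eta_{J'}).$$

Apply this to the first and last bad laps whose value of $\eta$ lies in $(2^{-j-1},2^{-j}]$. It shows that there are at most $M$ such laps for each $j\ge0$. Summing over $j$ finishes the proof. ∎

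**Lemma 3.10.** *There is $M_0$ such that, with $E_n=M_0\hat D_n+[1-\theta_n]_+s_{n-1}$, every flat $n\in B$ satisfies*

$$|v_n|\le s_n-s_{n-1}+E_n.$$

*Proof.* If $n-1$ is not a moving flat index, then $s_{n-1}\le D_{n-1}/(2c)$, and (2.1) suffices.

Otherwise, (3.10) and Lemma 3.8 give $v_n\ne0$ and $\langle e_{n-1},e_n\rangle\ge1/2$. By Lemma 2.2 (1), $n$ is moving and $\theta_ns_{n-1}\le2s_n$. Applying (3.10) to both indices gives $|e_n-e_{n-1}|=O(h_{n-1}+h_n+s_n)$. Consequently,

$$\theta_ns_{n-1}|e_n-e_{n-1}|=O(s_{n-1}h_{n-1}+s_nh_n+s_n^2)=O(\hat D_n).$$

Now (2.1) yields $|v_n|\le s_n-\theta_ns_{n-1}+O(\hat D_n)$. ∎

**Lemma 3.11.** *Every bad lap $J$ satisfies $\sum_J|v_n|\le M\eta_J^{1/8}+\sum_JE_n$.*

*Proof.* Put $\eta=\eta_J$ and $\ell=\eta^{1/4}$, and take $\Omega$ from Lemma 3.8.

Let $n\in J$ be steep, and choose $k$ by Lemma 3.7 with $\gamma=\arg x_n+2\ell$. Then $p_n=x_n+O(\ell^2)$ and $p_k=x_n+i\beta x_n+O(\ell^2)$ for some $\beta\in[\ell,3\ell]$. So both $e_k$ and the unit vector along $p_k-p_n$ equal $\tau_n+O(\ell)$. In particular, $\langle e_k,p_n-p_k\rangle<0$. By (2.4), $\langle e_n,p_k-p_n\rangle\ge0$, and therefore $\langle e_n,\tau_n\rangle\ge-O(\ell)$.

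We also have $|\Delta_{n-1}-s_{n-1}\tau_n|\le MD_{n-1}$. This follows from (3.10) if $n-1$ is moving and flat, and from $s_{n-1}\le D_{n-1}/(2c)$ otherwise. Since $s_n\le D_n/(2c)$, (2.1) gives $|v_n|\le M\hat D_n+O(\ell)s_{n-1}$. Thus

$$\sum_{n\in J\text{ steep}}|v_n|\le M\eta^{1/4}.\tag{3.14}$$

By Lemma 3.8 (1), the number $\nu$ of steep indices in $J$ satisfies $1\le\nu\le M\eta^{1/4}/\Omega$.

For the flat indices, put $\sigma=\Omega\eta^{-1/8}$ and $g_n=\min\{s_n,\sigma\}-\min\{s_{n-1},\sigma\}$. The sum of $g_n$ over $J$ telescopes to at most $\sigma$, and each steep index has $g_n\ge-\sigma$. So the sum over the flat indices is at most $(\nu+1)\sigma$.

A flat index with $s_n\le\sigma$ has $|v_n|\le g_n+E_n$ by Lemma 3.10. There are at most $21/\sigma$ flat indices with $s_n>\sigma$, and each has $g_n\ge0$ and $|v_n|\le2\Omega$. Hence

$$\sum_{n\in J\text{ flat}}|v_n|\le(\nu+1)\sigma+\frac{42\Omega}{\sigma}+\sum_JE_n\le M\eta^{1/8}+\sum_JE_n.$$

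Adding (3.14) proves the lemma. ∎

**The proof of Theorem 3.5.** On a maximal string of good laps, Lemma 3.10 telescopes. The sum of $|v_n|$ over the string is at most its last step length plus the sum of its $E_n$. That step length is at most $\eta_J^{1/2}$ if a bad lap $J$ follows, and at most $1$ for the final string.

Combine this with Lemmas 3.9 and 3.11, and restore the deleted indices. For every block $B$ we obtain

$$\sum_B|v_n|\le M+\sum_B[1-\theta_n]_+s_{n-1}.\tag{3.15}$$

Let $\kappa=\sqrt{1-\delta}$. For $j\ge0$, the indices $2\le n\le N$ with $\kappa^{j+1}R<|x_{n-1}|\le\kappa^jR$ form an interval. Without its last two members, this interval becomes a block after the plane is rescaled by $1/(\kappa^jR)$. Each of the two omitted members has $|v_n|\le(1+\bar\theta)\kappa^jR$ by (2.1).

Also, $|v_1|\le(1+\bar\theta)R$, and $v_n=0$ if $n\ge2$ and $x_{n-1}=0$. Summing the rescaled inequalities (3.15) over $j$ gives

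$$\sum_{n=1}^N|v_n|\le\frac{MR}{1-\kappa}+\sum_{n=2}^N[1-\theta_n]_+s_{n-1}.$$

Since $\sum_{n\ge1}s_n^2\le R^2$, the Cauchy–Schwarz inequality gives (3.8). ∎

**Theorem 3.12.** *Let $\alpha_n=0$, $r_n=1$ and $\theta_n=\theta\ge0$ for all $n$. As $\varepsilon\to0$, $N_d(\varepsilon)$ has the order shown in Table 1, with upper and lower constants depending only on $\theta$.*

*Proof.* Theorem 3.1 gives the lower bounds for $\theta<1$ and for $(d,\theta)=(1,1)$. Examples 4.1 and 4.2 below give the remaining lower bounds.

In every dimension, (2.1) and Lemma 2.2 (2) give $\sum\|v_n\|^2\le2(1+\theta)^2$, so $N_d(\varepsilon)=O(\varepsilon^{-2})$. For $d=2$ and $\theta\ge1$, Theorem 3.5 gives $O(\varepsilon^{-1})$.

It remains to treat $d=1$. Suppose that $2|v_n|>\varepsilon$ for all $n\le N$. If $x_1\in S$, then $y_2\in S$ and $N\le1$. Otherwise we may assume $x_1<z:=\min S$. Each $C_{n+1}$ is an interval containing $z$, so $x_n\le x_{n+1}\le z$. Since $I-T_1$ is nondecreasing, Lemma 2.2 (1) gives, for $n\ge2$,

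$$s_n=|v_n|+\theta s_{n-1}\ \text{ if }y_n<z,\qquad s_n=0\ \text{ if }y_n\ge z.\tag{3.16}$$

If $s_{n-1}=0$ and $n\le N$, then $s_n=|v_n|>0$. So the indices $2,\dots,N$ form runs of positive steps separated by single zero steps. The $j$-th step of a run has length at least $\frac\varepsilon2(1+\theta+\dots+\theta^{j-1})$. This already gives $N=O(\varepsilon^{-1})$.

A run starting at distance $D$ from $z$ has $D\ge\varepsilon/2$. It has at most $2\sqrt{D/\varepsilon}$ steps if $\theta=1$, and at most $1+\log_\theta(2D/\varepsilon)$ steps if $\theta>1$. If a zero step follows the run, the remaining distance $D'$ satisfies $D'\le\theta(D-D')$ by (3.16). Hence $D'\le\theta D/(1+\theta)$. Summing over the runs gives $O(\varepsilon^{-1/2})$ and $O(\log^2(1/\varepsilon))$, respectively. ∎

## 4. Examples

In this section $V=0$, $\alpha_n=0$, $r_n=1$ and $\theta_n=\theta$. The first two examples complete the proof of Theorem 3.12.

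**Example 4.1.** *Let $\theta\ge1$ and $\omega=16\varepsilon$, and take $q,X,u$ from (3.1). Define $U(a,w)=(ua,w)$ on $X\times\mathbb R$. For small $\varepsilon$ there are admissible starting points from which at least $c_\theta\varepsilon^{-q}$ iterations are needed, where $c_\theta>0$.*

The operator $U$ is $1$-inverse strongly monotone because $\operatorname{Re}u\ge|u|^2$. We look for an orbit

$$x_n=\tfrac12\big(t^n,\ b(-\rho)^n\big),\qquad|t|=\rho,$$

with $\Delta_n=-\mu Uy_n$ for a constant $\mu>0$. The last coordinate satisfies this recurrence if

$$\mu=\mu(\rho):=\frac{\rho(1+\rho)}{(1+\theta)\rho+\theta}.$$

The first coordinate satisfies it if

$$t^2-t+\mu u\big((1+\theta)t-\theta\big)=0.$$

For small $\omega$ and $\rho\in[1/2,2]$, this equation has a root $t(\rho)=1-\mu(\rho)u+O(\omega^2)\in X$ that is continuous in $\rho$. The intermediate value theorem gives $\rho$ with $|t(\rho)|=\rho$. For this value,

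$$\rho=1-\mu\operatorname{Re}u+O(\omega^2)=1+O(\omega^q).$$

By Lemma 2.2 (1), the sequence is an orbit of (1.4) provided that

$$\Big(1-\frac1{2\mu}\Big)\|\Delta_n\|^2=\theta\langle\Delta_{n-1},\Delta_n\rangle.$$

Put $b=\beta|t-1|/(1+\rho)$. The condition becomes

$$\frac{\operatorname{Re}(1/t)-\beta^2/\rho}{1+\beta^2}=\frac1\theta\Big(1-\frac1{2\mu}\Big).\tag{4.1}$$

As $\omega\to0$, we have $t,\rho\to1$, and the right side tends to $(3-2\theta)/(4\theta)\in(-1/2,1/4]$. So (4.1) has a real solution $\beta$ that stays bounded.

Thus $b=O(\omega)$, which gives $\|x_1\|\le1$ and $\|x_1-x_0\|\le1$. Finally, $\|Uy_n\|\ge\omega\rho^n/4=4\varepsilon\rho^n$, and this exceeds $\varepsilon$ for $n\le c_\theta\varepsilon^{-q}$.

**Example 4.2.** *Let $\theta>1$, $H=\mathbb R$ and $U=P_{[-2\varepsilon,2\varepsilon]}$. For small $\varepsilon$ there is a start $x_0=x_1\in[-1,0]$ from which at least $c_\theta\log^2(1/\varepsilon)$ iterations are needed.*

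Here $S=\{0\}$. Whenever $|y_n|\ge2\varepsilon$, the residual is $2\varepsilon$ and $|v_n|=\varepsilon$. Fix an integer $m\ge8$ with $\theta^m\ge2\theta^2/(\theta-1)^2$, and define

$$\sigma_k=\varepsilon\sum_{l=0}^{k-1}\theta^l,\qquad A_0=2\varepsilon,\qquad A_j=A_{j-1}+\sum_{k=1}^{mj}\sigma_k.$$

Since $\sigma_{k-1}\le\sigma_k/\theta$ and $\sigma_{mj}\ge8\varepsilon$,

$$A_{j-1}+2\varepsilon\le4\varepsilon+\frac{\theta^{2-m}}{(\theta-1)^2}\,\sigma_{mj}\le\sigma_{mj}.\tag{4.2}$$

Suppose that two consecutive iterates equal $-A_j$, where $j\ge1$. The method then makes steps of lengths $\sigma_1,\dots,\sigma_{mj}$ and arrives at $-A_{j-1}$, with $y_n\le-2\varepsilon$ throughout. By (4.2), the next extrapolated point is at least $2\varepsilon$. So the next step is zero, and two consecutive iterates equal $-A_{j-1}$.

Starting from $-A_j$, the residual therefore equals $2\varepsilon$ for at least $j^2/2$ iterations. Since $A_j=O(\varepsilon\theta^{mj})$, we can take $j$ of order $\log(1/\varepsilon)$ with $A_j\le1$.

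**Example 4.3.** *Let $H=\mathbb R$, $U=I$, $\theta=1/2$ and $x_0=x_1=1$.*

Then $x_2=1/2$, $x_3=1/8$, $y_3=-1/16$ and $x_4=x_3$, although the solution is $0$. A single small value of $\|x_{n+1}-x_n\|$, which is the stopping test used in [1], therefore does not in general certify accuracy. This is why we measure the residual.

**Remark 4.4.** For constant $\theta\in[0,1]$, Theorem 3.5 gives

$$N_2(\varepsilon)=O\big(\varepsilon^{-1}+(1-\theta)^2\varepsilon^{-2}\big)$$

with an absolute constant. Thus the factor $(1-\theta)^2$ in Theorem 3.1 (1) is sharp in the plane whenever $1-\theta\ge\sqrt\varepsilon$. Example 4.1 with $q=2$ shows that (3.8) fails in $\mathbb R^3$ for every constant $\theta\ge1$, even for linear operators.

## 5. Conclusion

We determined the order of the worst-case complexity of the I-FB-MPP Algorithm, with $\alpha_n=0$ and $r_n=1$, for every constant inertia $\theta\ge0$ and every dimension. In the range $\theta<1$ considered in [1], inertia can change only the constants. For $\theta\ge1$ it improves the order on the line and in the plane, but in no higher dimension.

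For deterministic adaptive rules with $0\le\theta_n\le1$, the optimal exponents of $1/\varepsilon$ are $1/2$, $1$ and $2$ in dimensions one, two, and at least three. The choice $\theta_n=1$, $\alpha_n=0$, $r_n=1$ attains all three.

We have not decided whether the logarithmic factors in Theorem 3.1 (2) can be removed. Our lower bounds also do not cover nonconstant rules that use values $\theta_n>1$.

## References

[1] K. Ungchittrakool, S. Plubtieng, H. Tansee, P. Thammasiri, An inertial forward-backward algorithm with moving point projection method for solving monotone inclusion problems, Bangmod International Journal of Mathematical & Computational Science 12 (2026) 1–20.

[2] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis 16 (1979) 964–979.

[3] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, Journal of Mathematical Analysis and Applications 72 (1979) 383–390.

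[4] H. Brézis, P.L. Lions, Produits infinis de résolvantes, Israel Journal of Mathematics 29 (1978) 329–345.

[5] G. Gu, J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.

[6] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Analysis 9 (2001) 3–11.

[7] D. Lorenz, T. Pock, An inertial forward-backward algorithm for monotone inclusions, Journal of Mathematical Imaging and Vision 51 (2015) 311–325.

[8] C. Poon, J. Liang, Geometry of first-order methods and adaptive acceleration, arXiv:2003.03910.

[9] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, Mathematical Programming (2025).

[10] K. Fotopoulos, M. Helcig, K. Deck, J. Alsbach, Non-acceleration of the heavy-ball method in 1D, arXiv:2610.25104.

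[11] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, Journal of Convex Analysis 6 (1999) 59–70.

[12] F. Lieder, On the convergence rate of the Halpern-iteration, Optimization Letters 15 (2021) 405–418.

[13] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, 2022.

[14] Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, Journal of Complexity 15 (1999) 200–213.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] G. Rote, F. Santos, I. Streinu, Expansive motions and the polytope of pointed pseudo-triangulations, in: Discrete and Computational Geometry: The Goodman–Pollack Festschrift, Springer, Berlin, 2003, 699–736.

[17] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Annals of the Institute of Statistical Mathematics 11 (1959) 1–16.

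[18] B. O'Donoghue, E. Candès, Adaptive restart for accelerated gradient schemes, Foundations of Computational Mathematics 15 (2015) 715–732.
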